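\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Universal portfolios and the least favourable market]{Cover's universal portfolio, concave generating functions and the least favourable market}
\author{Claude}
\date{Autonomous unpublished manuscript}

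\begin{abstract}
Cuchiero, Schachermayer and Wong compared the best concavely generated portfolio in hindsight, Cover's mixture of such portfolios, and the num\'eraire portfolio. They found equal long run yields in ergodic diffusion models whose num\'eraire portfolio is itself concavely generated. We show that the three yields agree in \emph{every} ergodic continuous market with finite optimal growth, provided the num\'eraire portfolio is taken in the \emph{least favourable} stationary market that is at least as volatile. This market exists without smoothness or ellipticity assumptions, its growth rate can be read off a single trajectory, and its num\'eraire portfolio is always concavely generated. Consequently no strategy, however leveraged or path dependent, can guarantee more from a lower bound on volatility than the universal portfolio, which does not need to know the bound. We also solve the robust growth problem over all long-only strategies that was left open by Itkin and Larsson.
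\end{abstract}

\maketitle

\section{Introduction}

Fernholz and Karatzas \cite{FK} asked how Cover's universal portfolio \cite{C} is related to stochastic portfolio theory \cite{F}. Cuchiero, Schachermayer and Wong \cite{CSW} answered by comparing three long run yields: that of the best concavely generated portfolio in hindsight, that of Cover's mixture of these portfolios, and that of the num\'eraire portfolio. In continuous time they proved equality when the market weights form an ergodic diffusion whose num\'eraire portfolio happens to be generated by a smooth concave function. This is a strong condition on the drift, the quantity which both theories set out to avoid. Without it two questions remain. What does the universal portfolio earn? And in what sense is this optimal?

One response is to enlarge the class of portfolios, as Allan, Cuchiero, Liu and Pr\"omel \cite{ACLP} do by means of rough paths. Another is robust optimization. Kardaras and Robertson \cite{KR} fix a smooth elliptic covariance function and a smooth invariant density. They show that the best growth rate guaranteed against all compatible drifts is a Donsker--Varadhan functional, and that a functionally generated portfolio attains it. See \cite{IKLT,BIMT} for stochastic factors, \cite{BH} for uncertain covariance without an invariant density, and \cite{XC} for the worst case of a fixed portfolio in discrete time. The optimizer of \cite{KR} can be heavily leveraged. Itkin and Larsson \cite{IL} therefore optimize within the concavely generated portfolios, and leave open the problem over all long-only strategies.

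In both \cite{CSW} and \cite{IL}, concave generation is a restriction imposed on the investor. We show that it is the solution of a problem in which the investor is not restricted at all.

\subsection{Summary of the main results}

Let $\mu$ be a continuous path of market weights in the open simplex $\Delta$, with quadratic variation $[\mu]$. Its \emph{volatility measure} is the matrix-valued measure
\[
\Gamma=\lim_{T\to\infty}\frac1T\int_0^T\delta_{\mu_t}\,d[\mu]_t ,
\]
if this weak limit exists. It records how much the market fluctuates at each state and in each direction. We call $\Gamma'$ \emph{at least as volatile} as $\Gamma$, and write $\Gamma'\ge\Gamma$, if $\Gamma'-\Gamma$ is positive semidefinite. Put
\begin{equation}\label{eq:J}
J(\Gamma)=\sup_{G}\int\tr\Big(-\frac{D^2G}{2G}\,d\Gamma\Big),
\end{equation}
where $G$ runs through the positive concave $C^2$ functions on the closed simplex. We compare the following objects, which are defined in Section \ref{sec:2}:
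\begin{itemize}
\item the relative wealth $V^{*,M}_T$ of the best portfolio in hindsight among those whose concave generating function has complexity at most $M$;
\item the relative wealth $V_T(\nu)$ of the universal portfolio, for a prior $\nu$ with full support on the concave generating functions;
\item the growth rate $L^\PP$ of the num\'eraire portfolio in a stationary market $\PP$, whose mean volatility measure is denoted by $\Gamma^\PP$.
\end{itemize}
Here a stationary market is any stationary continuous semimartingale model with $L^\PP<\infty$. It need not be Markovian and its covariance may be degenerate.

\begin{theorem}\label{th:main}
Let $\Gamma$ be a finite volatility measure carried by $\Delta$ with $J(\Gamma)<\infty$.
\begin{enumerate}
\item[(i)] Among the stationary markets with $\Gamma^\PP\ge\Gamma$ there is a \emph{least favourable} one, that is, one which minimizes $L^\PP$. The minimum $L^*$ equals $J(\Gamma)$. The num\'eraire portfolio of every least favourable market is long-only and generated by a concave function.
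\item[(ii)] On every path with volatility measure $\Gamma$,
\[
\lim_{M\to\infty}\lim_{T\to\infty}\frac1T\log V_T^{*,M}=L^*\le\liminf_{T\to\infty}\frac1T\log V_T(\nu).
\]
\item[(iii)] For every $\varepsilon>0$ there is an ergodic market with $\Gamma^\PP\ge\Gamma$ in which no strategy has a long run yield above $L^*+\varepsilon$.
\item[(iv)] In every ergodic market with $\Gamma^\PP=\Gamma$, almost surely,
\[
\lim_{M\to\infty}\lim_{T\to\infty}\frac1T\log V_T^{*,M}=\lim_{T\to\infty}\frac1T\log V_T(\nu)=L^*.
\]
If $\Gamma$ is elliptic, the portfolio map of the universal portfolio converges almost everywhere to the num\'eraire portfolio of the least favourable market.
\end{enumerate}
\end{theorem}

The condition $J(\Gamma)<\infty$ is automatic in (iv). If $J(\Gamma)=\infty$, the yields in (ii) are infinite and no stationary market is at least as volatile as $\Gamma$.

Parts (i) and (ii) make the third of the three approaches model-free: the path supplies its own stochastic model. Parts (ii) and (iii) say that a single long-only portfolio is minimax among all strategies, for all lower bounds $\Gamma$ at once. Part (iv) removes the Markov property and the hypothesis on the drift from the continuous time theorem of \cite{CSW}. A concavely generated num\'eraire portfolio turns out to be necessary for a market to be its own least favourable market (Corollary \ref{cor:own}).

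The proof has two main steps. First, the Lagrange multiplier of the concavity constraint is additional volatility. That multipliers of convexity constraints are matrix-valued measures is known from the calculus of variations \cite{Lions}. Here the enlarged measure solves a stationary Fokker--Planck equation, and the superposition principle \cite{Fig,Tre} turns it into a market. Second, a mixture of concavely generated portfolios cannot outgrow its best member, although the class is not compact in $C^2$ (Theorem \ref{th:laplace}). Wong \cite{W} obtained such a result in discrete time from a uniform law of large numbers, under an absolute continuity assumption. We use exponential supermartingales instead.

Section \ref{sec:2} introduces the three approaches. Section \ref{sec:3} proves parts (i)--(iii) of Theorem \ref{th:main}, and Section \ref{sec:4} proves part (iv). Section \ref{sec:5} treats exactly known volatility. There we show that the long-only problem of \cite{IL} over all predictable strategies is solved, in every dimension, by a Cover mixture of functionally generated portfolios (Theorem \ref{th:IL}).

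\section{Stochastic portfolio theory, the universal portfolio and the num\'eraire portfolio}\label{sec:2}

\subsection{Stochastic portfolio theory}

Let $d\ge2$, and let $\Delta\subset\R^d$ be the open unit simplex, with closure $\bar\Delta$, vertices $e_i$ and barycentre $\bar e$. Gradients and Hessians are taken along $H=\{v:\sum_iv^i=0\}$. The space $C^2(\bar\Delta)$ consists of restrictions of $C^2$ functions.

Let $\cM$ be the set of finite Borel measures on $\bar\Delta$ whose values are positive semidefinite matrices with range in $H$. We give $\cM$ the weak topology, in which closed sets of bounded total trace are compact. Write
\[
\langle a,\Gamma\rangle=\int\tr(a\,d\Gamma),\qquad \|h\|_\Gamma^2=\langle hh^\top,\Gamma\rangle ,
\]
and let $L^2(\Gamma)$ be the corresponding Hilbert space of $H$-valued functions. In Theorem \ref{th:main}, $\Gamma$ may be any element of $\cM$ carried by $\Delta$ with $J(\Gamma)<\infty$. We call $\Gamma$ \emph{elliptic} if $\Gamma\ge\gamma(x)\,dx$ for some $\gamma$ which is positive definite on $H$ Lebesgue-a.e.

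At the state $x\in\Delta$, a vector $\xi\in H$ describes the portfolio with weights
\[
\pi^i=x^i\big(1+\xi\cdot(e_i-x)\big).
\]
Since $\sum_i\pi^iv^i/x^i=\xi\cdot v$ for $v\in H$, wealth relative to the market satisfies $dV/V=\xi\cdot d\mu$, with $V_0=1$. Let $C(x)$ be the set of $\xi$ for which $\pi$ is long-only. By Jensen's inequality,
\begin{equation}\label{eq:long}
(\xi\cdot v)^2\le\sum_i(v^i/x^i)^2,\qquad \xi\in C(x),\ v\in H.
\end{equation}

A positive concave function $G$ on $\Delta$ \emph{generates} a Borel map $h:\Delta\to H$ if $G(x)h(x)$ is a supergradient of $G$ at each $x$. Then $h(x)\in C(x)$, because supporting hyperplanes of $G$ are nonnegative at the vertices. Concavity and positivity also give
\begin{equation}\label{eq:harnack}
G(x)\ge G(y)\min_i(x^i/y^i),\qquad x,y\in\Delta.
\end{equation}
If $G(\bar e)=1$, it follows that $d\min_ix^i\le G(x)\le d$. Together with \eqref{eq:long}, this shows that the logarithms of these functions are locally uniformly bounded and locally equi-Lipschitz. In particular they are relatively compact for locally uniform convergence.

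Let $\cG$ be the set of concave, strictly positive $G\in C^2(\bar\Delta)$ with $G(\bar e)=1$, equipped with the $C^2$ topology. Every positive concave $G$ on $\Delta$ with $G(\bar e)=1$ is a locally uniform limit of smooth elements of $\cG$: compose with a contraction towards $\bar e$, mollify and normalize. For any strictly positive $C^2$ function $G$ we write
\[
U=\log G,\qquad a_G=-\frac{D^2G}{2G}=-\frac12\big(D^2U+\nabla U\nabla U^\top\big).
\]
Thus $J(\Gamma)=\sup_{G\in\cG}\langle a_G,\Gamma\rangle$. Note that $a_G$ is concave as a function of $U$, and that $a_G\ge0$ everywhere exactly when $G$ is concave.

A \emph{path} is a continuous map $\mu:[0,\infty)\to\Delta$ with a continuous quadratic variation in the sense of F\"ollmer \cite{Fo}. For semimartingales we use the usual bracket. Put $\Gamma_T=\int_0^T\delta_{\mu_t}\,d[\mu]_t$. The portfolio $\xi_t=\nabla U(\mu_t)$ obeys Fernholz's master formula \cite{F,SSV,CSW}:
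\begin{equation}\label{eq:master}
\log V^G_T=U(\mu_T)-U(\mu_0)+\langle a_G,\Gamma_T\rangle .
\end{equation}

\subsection{Cover's universal portfolio}

Following \cite{CSW}, fix $\alpha\in(0,1]$ and set
\[
\cG^M=\{G\in\cG:\|G\|_{C^{2,\alpha}}\le M,\ G\ge1/M\},\qquad V_T^{*,M}=\max_{G\in\cG^M}V_T^G .
\]
We use only that the sets $\cG^M$ are compact and increasing, with dense union in $\cG$. For a Borel probability measure $\nu$ on $\cG$ let
\[
V_T(\nu)=\int V_T^G\,\nu(dG).
\]
When $\nu$ has full support we speak of the \emph{universal portfolio}. The integral is finite on every path if $\int e^{r\|a_G\|_\infty}\nu(dG)<\infty$ for all $r$, which is compatible with full support. We shall not need this condition.

At time $T$ the mixture holds the wealth-weighted average of its components. This is the portfolio generated by the concave function
\begin{equation}\label{eq:GT}
G_T(x)=\frac{\int G(x)\,w_T(G)\,\nu(dG)}{\int w_T(G)\,\nu(dG)},\qquad w_T(G)=\frac{V_T^G}{G(\mu_T)} .
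\end{equation}

\subsection{The num\'eraire portfolio}

\begin{definition}
A \emph{market} is a continuous $\Delta$-valued semimartingale, on some filtered probability space, of the form
\[
\mu_t=\mu_0+N_t+\int_0^td[\mu]_s\lambda_s,\qquad \Lambda_t:=\int_0^t\lambda_s^\top d[\mu]_s\lambda_s<\infty,
\]
where $N$ is a local martingale and $\lambda$ is predictable. It is \emph{stationary} if $\E\Lambda_1<\infty$ and the law of $(\mu_{s+t},\Lambda_{s+t}-\Lambda_s)_{t\ge0}$ does not depend on $s$. It is \emph{ergodic} if this law is also ergodic. For a stationary market we put $\Gamma^\PP=\E\Gamma_1$ and $L^\PP=\frac12\E\Lambda_1$.
\end{definition}

A \emph{strategy} is any predictable $\mu$-integrable process $\xi$. We write
\[
\|\xi\|_T^2=\int_0^T\xi_t^\top d[\mu]_t\,\xi_t,\qquad K_T=\sum_i\int_0^T\frac{d[\mu^i]_t}{(\mu^i_t)^2}.
\]
By \eqref{eq:long}, long-only strategies satisfy $\|\xi\|_T^2\le K_T$. After stopping $K$ and $\Lambda$ at finite levels, the moments of $\sup_tV^G_t$ are therefore bounded uniformly in $G$. So in a market $V(\nu)$ is finite for every $\nu$, and by the stochastic Fubini theorem it is the wealth of the portfolio \eqref{eq:GT}.

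The \emph{num\'eraire portfolio} is $\xi=\lambda$. Its wealth is $V^{\rm num}=\exp(\int\lambda\cdot dN+\frac12\Lambda)$, and $V^\xi/V^{\rm num}$ is a positive local martingale for every strategy. In an ergodic market, the ergodic theorem and the strong law for martingales give
\begin{equation}\label{eq:num}
\limsup_{T\to\infty}\frac1T\log V^\xi_T\le\lim_{T\to\infty}\frac1T\log V^{\rm num}_T=L^\PP\qquad\text{a.s.}
\end{equation}

\begin{lemma}\label{lem:basic}
Let $\mu$ be a stationary market, where we exceptionally allow values in $\bar\Delta$.
\begin{enumerate}
\item[(i)] The measure $\Gamma^\PP$ is finite. For every strictly positive $G\in C^2(\bar\Delta)$ and $T>0$,
\[
\langle a_G,\Gamma^\PP\rangle=L^\PP-\frac1{2T}\E\|\lambda-\nabla U(\mu)\|_T^2 .
\]
\item[(ii)] Almost surely, each $\mu^i$ is either identically zero or never zero.
\item[(iii)] If $\mu$ is $\Delta$-valued, then $\E K_1\le8dL^\PP$ and $T^{-1}\log\mu^i_T\to0$ a.s.
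\end{enumerate}
\end{lemma}

\begin{proof}
It\^o's formula for $|\mu|^2$ gives $\E\tr[\mu]_\tau\le1+2(\E\tr[\mu]_\tau\,\E\Lambda_1)^{1/2}$ for localizing times $\tau\le1$. Hence $\Gamma^\PP$ is finite. By stationarity and It\^o's formula,
\[
0=\E[U(\mu_T)-U(\mu_0)]=\E\int_0^T\nabla U(\mu_t)^\top d[\mu]_t\lambda_t+\frac T2\langle D^2U,\Gamma^\PP\rangle .
\]
Completing the square proves (i).

Applying (i) to $G(x)=(x^i+\varepsilon)^{1/2}$ gives
\begin{equation}\label{eq:hardy}
\E\int_0^1\frac{d[\mu^i]_t}{(\mu^i_t+\varepsilon)^2}\le8L^\PP .
\end{equation}
Let $S_\varepsilon=\sup_{t\le1}|\log(\mu^i_t+\varepsilon)-\log(\mu^i_0+\varepsilon)|$. By It\^o's formula, \eqref{eq:hardy} and the inequalities of Doob and Cauchy--Schwarz, $\E S_\varepsilon$ is bounded uniformly in $\varepsilon$. So the increasing limit $S=\lim_{\varepsilon\downarrow0}S_\varepsilon$ is integrable. It would be infinite if $\mu^i$ took both zero and nonzero values on $[0,1]$. By stationarity this proves (ii).

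The first claim in (iii) follows from \eqref{eq:hardy}. The unit increments of $\log\mu^i$ are stationary and integrable, so $n^{-1}\log\mu^i_n$ converges a.s. The limit is zero because the law of $\mu_n$ is constant. Integrability of $S$ and the Borel--Cantelli lemma extend the convergence to real times.
\end{proof}

In particular, almost every path of an ergodic market has volatility measure $\Gamma^\PP$.

\section{Comparing the three approaches -- the model-free case}\label{sec:3}

\subsection{The best portfolio in hindsight and the universal portfolio}

We start with a variant of the pathwise argument of \cite{CSW}.

\begin{proposition}\label{prop:path}
Let $\mu$ be a path with $\Gamma_T/T\to\Gamma$ in $\cM$. Then, for every $\nu$,
\[
\lim_{M\to\infty}\lim_{T\to\infty}\frac1T\log V_T^{*,M}=J(\Gamma),\qquad
\liminf_{T\to\infty}\frac1T\log V_T(\nu)\ge\sup_{G\in\supp\nu}\langle a_G,\Gamma\rangle .
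\]
\end{proposition}

\begin{proof}
The set $\{a_G:G\in\cG^M\}$ is compact in the uniform norm. By \eqref{eq:master}, $T^{-1}\log V_T^G\to\langle a_G,\Gamma\rangle$ uniformly on $\cG^M$. The first claim follows because $\bigcup_M\cG^M$ is dense.

Let $G\in\supp\nu$. Choose a neighbourhood $B$ of $G$ on which $\|a_{G'}-a_G\|_\infty\le\varepsilon$ in operator norm and $\|\log G'\|_\infty\le C$. Then
\[
\log V_T(\nu)\ge\log\nu(B)-2C+\langle a_G,\Gamma_T\rangle-\varepsilon\tr[\mu]_T .
\]
Divide by $T$, and let first $T\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\subsection{The least favourable market}

For $\Gamma\in\cM$ let
\[
I(\Gamma)=\sup\{\langle a_G,\Gamma\rangle:G\in C^2(\bar\Delta),\ G>0\}.
\]
This is the Donsker--Varadhan functional that appears in \cite{KR}. It differs from $J$ in that $G$ need not be concave. The next lemma trades concavity for additional volatility.

\begin{lemma}\label{lem:dual}
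For every $\Gamma\in\cM$ we have $J(\Gamma)=\min_{\Gamma'\ge\Gamma}I(\Gamma')$.
\end{lemma}

\begin{proof}
If $\Gamma'\ge\Gamma$, then $I(\Gamma')\ge J(\Gamma')\ge J(\Gamma)$. We may thus assume $J:=J(\Gamma)<\infty$. It remains to show that the closed sets
\[
A_{G,\varepsilon}=\{\Gamma'\in\cM:\Gamma'\ge\Gamma,\ \langle a_G,\Gamma'\rangle\le J+\varepsilon\},\qquad 0<G\in C^2(\bar\Delta),\ \varepsilon>0,
\]
have a common point. For $G(x)=2-|x|^2$ we have $a_G\ge\frac12\mathrm{Id}$ on $H$, so the corresponding sets are compact. It is therefore enough to check the finite intersection property.

Suppose that $\bigcap_{k\le m}A_{G_k,\varepsilon}=\emptyset$. Then the convex set $\{(\langle a_{G_k},\Gamma'\rangle)_{k\le m}:\Gamma'\ge\Gamma\}$ misses $(-\infty,J+\varepsilon]^m$. Separating the two sets gives weights $w_k\ge0$ with sum one such that
\[
\sum_kw_k\langle a_{G_k},\Gamma'\rangle\ge J+\varepsilon\qquad\text{for all }\Gamma'\ge\Gamma .
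\]
Put $G=\prod_kG_k^{w_k}$. Since $a_G$ is concave in $\log G$, we get $\langle a_G,\Gamma'\rangle\ge J+\varepsilon$ for all $\Gamma'\ge\Gamma$. Taking $\Gamma'=\Gamma+s\,vv^\top\delta_x$ and $s\to\infty$ shows that $v^\top a_G(x)v\ge0$ for all $x\in\bar\Delta$ and $v\in H$. So $G$ is concave. Taking $\Gamma'=\Gamma$ now contradicts the definition of $J$.
\end{proof}

To pass from a measure to a process we use the following form of Echeverr\'{\i}a's theorem \cite{Ech}. In the Appendix we derive it from the superposition principle.

\begin{lemma}\label{lem:super}
Let $\rho$ be a probability measure on $\R^d$. Let $\cA f=\frac12\tr(cD^2f)+b\cdot\nabla f$, where $c\ge0$ and $b$ are Borel and $\rho$-integrable. If $\int\cA f\,d\rho=0$ for all $f\in C^2_c(\R^d)$, then the martingale problem for $\cA$ has a continuous stationary solution with one-dimensional marginals $\rho$.
\end{lemma}

Call a sequence $G_k\in\cG$ \emph{maximizing} for $\Gamma$ if $\langle a_{G_k},\Gamma\rangle\to J(\Gamma)$.

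\begin{theorem}\label{th:lf}
Let $\Gamma\in\cM$ be carried by $\Delta$, with $J(\Gamma)<\infty$.
\begin{enumerate}
\item[(i)] We have $J(\Gamma)=\min\{L^\PP:\PP\text{ stationary},\ \Gamma^\PP\ge\Gamma\}$. Some minimizer satisfies $\E|\log\mu_0^i|<\infty$ for all $i$.
\item[(ii)] For every minimizer there is a map $h^*$, generated by a positive concave function $G^*$ with $G^*(\bar e)=1$, such that $\|\lambda-h^*(\mu)\|_T=0$ a.s.\ for all $T$.
\item[(iii)] If $\Gamma$ is elliptic, then $G^*$ is the same for all minimizers, and every maximizing sequence converges to $G^*$ locally uniformly.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $J=J(\Gamma)$. If $\Gamma^\PP\ge\Gamma$ and $G\in\cG$, Lemma \ref{lem:basic}(i) gives
\begin{equation}\label{eq:weak}
\langle a_G,\Gamma\rangle\le\langle a_G,\Gamma^\PP\rangle=L^\PP-\frac1{2T}\E\|\lambda-\nabla U(\mu)\|_T^2 .
\end{equation}
Hence $L^\PP\ge J$. If $\Gamma=0$, a constant market attains this bound, so in Steps 1 and 2 we assume $\Gamma\ne0$.

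\emph{Step 1: the drift.} By Lemma \ref{lem:dual} choose $\Gamma'\ge\Gamma$ with $I(\Gamma')=J$. Testing with $G=e^{sf}$ and optimizing over $s\in\R$ yields
\[
\tfrac12|\langle D^2f,\Gamma'\rangle|\le\sqrt{2J}\,\|\nabla f\|_{\Gamma'},\qquad f\in C^2(\bar\Delta).
\]
By the Riesz representation theorem there is $h\in L^2(\Gamma')$ with $\|h\|_{\Gamma'}^2\le2J$ and
\begin{equation}\label{eq:FP}
\tfrac12\langle D^2f,\Gamma'\rangle+\int\nabla f^\top d\Gamma'\,h=0,\qquad f\in C^2(\bar\Delta).
\end{equation}

\emph{Step 2: the market.} Let $\omega(x)=(1+\sum_i|\log x^i|)^{-1}$ on $\Delta$, and $\omega=1$ on the boundary. Let $\rho$ be the probability measure proportional to $\omega\,\tr\Gamma'$. Put $c=d\Gamma'/d\rho$ and $b=ch$. Both are $\rho$-integrable, since $|b|^2\le(\tr c)\,h^\top ch$.

By \eqref{eq:FP} and Lemma \ref{lem:super} there is a stationary continuous semimartingale $X$ with marginals $\rho$, bracket $\int c(X)\,dt$ and drift $\int b(X)\,dt$. It is a stationary market with values in $\bar\Delta$, with $\lambda=h(X)$, mean volatility measure $\Gamma'$ and growth rate $\frac12\|h\|_{\Gamma'}^2$.

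By Lemma \ref{lem:basic}(ii) the event $\{X_0\in\Delta\}$ is a.s.\ shift invariant, and on it $X$ never leaves $\Delta$. Its probability $q=\rho(\Delta)$ is positive because $\Gamma\neq0$. Conditionally on this event, $\mu_t=X_{qt}$ is a stationary market in $\Delta$ with
\[
\Gamma^\PP=\Gamma'|_\Delta\ge\Gamma,\qquad L^\PP=\tfrac12\int_\Delta h^\top d\Gamma'\,h\le J .
\]
The choice of $\omega$ gives $\E|\log\mu^i_0|<\infty$. This proves (i).

\emph{Step 3: the num\'eraire portfolio.} Let $\PP$ be any minimizer and $(G_k)$ any maximizing sequence. By \eqref{eq:weak}, $\E\|\lambda-\nabla U_k(\mu)\|_T^2\to0$ for all $T$. So $\nabla U_k$ converges in $L^2(\Gamma^\PP)$ to some $\bar h$, and $\|\lambda-\bar h(\mu)\|_T=0$.

Let $\bar c$ be the density of $\Gamma^\PP$ with respect to $\tr\Gamma^\PP$. Pass to a subsequence along which $\bar c\,(\nabla U_k-\bar h)\to0$ holds $\tr\Gamma^\PP$-a.e., and along which $G_k$ converges locally uniformly to a positive concave function $G^*$. For each $x\in\Delta$ the sequence $\nabla U_k(x)$ is bounded. Let $h^*(x)$ be its lexicographically largest cluster point, which is a Borel function of $x$. Cluster points of $\nabla G_k(x)$ are supergradients of $G^*$, so $G^*$ generates $h^*$. Moreover $\bar c\,h^*=\bar c\,\bar h$ a.e., so $h^*=\bar h$ in $L^2(\Gamma^\PP)$. This proves (ii).

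Finally let $\Gamma$ be elliptic. By \eqref{eq:weak} and (ii), every maximizing sequence satisfies $\nabla U_k\to h^*$ in $L^2(\Gamma^\PP)$, hence in Lebesgue measure. Gradients of convergent concave functions converge almost everywhere. So every locally uniform limit point of $(U_k)$ has the same gradient as $\log G^*$ almost everywhere. Both vanish at $\bar e$, so they are equal. Relative compactness now gives (iii).
\end{proof}

Proposition \ref{prop:path} and Theorem \ref{th:lf} prove parts (i) and (ii) of Theorem \ref{th:main}.

\begin{example}
Let $d=2$ and $u=x^1$. Suppose that $\Gamma^{11}=\gamma(u)\,du$, where $\gamma$ is continuous on $[0,1]$ and vanishes exactly at the endpoints. Let $f$ be the least concave majorant of $\sqrt\gamma$, and assume $f'\in L^2$. Then
\[
J(\Gamma)=\frac12\int_0^1f'(u)^2\,du,\qquad G^*=f/f(\tfrac12).
\]
Indeed, for $G\in\cG$ an integration by parts gives
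\[
\langle a_G,\Gamma\rangle\le-\frac12\int(U''+U'^2)f^2=\int\Big(ff'U'-\frac12f^2U'^2\Big)\le\frac12\int f'^2 .
\]
Conversely, let $G_k\in\cG$ converge locally uniformly to $f/f(\frac12)$. The measures $-G_k''/G_k$ converge vaguely on $(0,1)$ to $-f''/f$, which is carried by $\{f^2=\gamma\}$. Thus $\liminf_k\langle a_{G_k},\Gamma\rangle\ge\frac12\int f\,d(-f'')=\frac12\int f'^2$.

For comparison, a smooth ergodic diffusion with this volatility measure has $L^\PP=\frac12\int((\sqrt\gamma)')^2$. The least favourable market fills in the dents of $\sqrt\gamma$.
\end{example}

\subsection{Optimality among all strategies}

The least favourable market need not be ergodic, so its individual paths may be less volatile than $\Gamma$. We repair this by joining independent copies. The connecting pieces must not offer the investor much profit.

\begin{lemma}\label{lem:bridge}
For $x,y\in\Delta$ there is a market on $[0,1]$, depending measurably on $(x,y)$, with $\mu_0=x$, $\mu_1=y$ and $\frac12\E\Lambda_1\le-\log\min_ix^i$.
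\end{lemma}

\begin{proof}
We may assume $x\ne y$. Let $z$ be the point where the ray from $y$ through $x$ leaves $\Delta$, and write $x=z+r(y-z)$. Some $z^i$ vanishes, so $\min_ix^i\le r<1$. Let $Y$ be a three-dimensional Bessel process started at $r$, and let $\tau$ be its hitting time of $1$. Put
\[
\mu_t=z+Y_{\tau\wedge(t/(1-t))}\,(y-z).
\]
This process stays in $\Delta$ and ends at $y$. Since $dY=dW+ds/Y$, it is a market with $\Lambda_1=\int_0^\tau Y_s^{-2}ds$. The process $\log Y-\frac12\int Y^{-2}ds$ is a local martingale and $Y\le1$ up to $\tau$. Localization gives $\frac12\E\Lambda_1\le-\log r$.
\end{proof}

\begin{theorem}\label{th:erg}
Under the assumptions of Theorem \ref{th:lf},
\[
J(\Gamma)=\inf\{L^\PP:\PP\text{ ergodic},\ \Gamma^\PP\ge\Gamma\}.
\]
\end{theorem}

\begin{proof}
Only ``$\ge$'' requires proof. Let $X$ be a minimizer as in Theorem \ref{th:lf}(i), and fix $m>0$. Form a block of duration $m+2$ as follows. Reveal $X_0$, move from $\bar e$ to $X_0$ by Lemma \ref{lem:bridge}, follow $X$ for time $m$, and return to $\bar e$ by Lemma \ref{lem:bridge}. The two connecting pieces are driven by independent Brownian motions.

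The expected volatility accumulated in a block is at least $m\Gamma$. The expected increase of $\frac12\Lambda$ is at most $mJ(\Gamma)+C$, where $C=\log d-\E\log\min_iX_0^i$ is finite and independent of $m$.

Concatenate independent copies of the block. Start the clock at an independent uniform time in $[0,m+2)$, which is included in the initial $\sigma$-field. The result is an ergodic market, being a suspension of a Bernoulli shift. After speeding up time by the factor $(m+2)/m$, it satisfies $\Gamma^\PP\ge\Gamma$ and $L^\PP\le J(\Gamma)+C/m$.
\end{proof}

Together with \eqref{eq:num}, this proves part (iii) of Theorem \ref{th:main}. Since $J$ is increasing, the universal portfolio earns at least $J(\Gamma)$ on every path whose volatility measure dominates $\Gamma$. No strategy can guarantee more, even if it is allowed to depend on the model.

\begin{remark}
(a) Suppose we know only that the volatility measure dominates some member of a family $\mathcal K$ of measures carried by $\Delta$. Then the best guaranteed yield is $\inf_{\mathcal K}J$, and the same universal portfolio attains it.

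(b) The functional $J$ is convex and invariant under permutations of the stocks. For permutation invariant $\Gamma$, the guarantee $J(\Gamma)$ therefore holds as soon as the symmetrized volatility measure dominates $\Gamma$. This covers information expressed in terms of ranks.

(c) Let $\Gamma$ be carried by $\Delta$ with $I(\Gamma)<\infty$. Steps 1 and 2 with $\Gamma'=\Gamma$, together with Lemma \ref{lem:basic}(i), give $I(\Gamma)=\min\{L^\PP:\PP\text{ stationary},\ \Gamma^\PP=\Gamma\}$. This is a counterpart of the formula of \cite{KR} for singular and degenerate data.
\end{remark}

\section{Comparing the three approaches -- ergodic markets}\label{sec:4}

\subsection{The yield of a mixture}

Proposition \ref{prop:path} bounds the yield of $V(\nu)$ from below. The supermartingale argument of \cite{CSW} bounds it from above only by $L^\PP$, which in general exceeds $J(\Gamma^\PP)$. To close the gap we must exclude that ever rougher generating functions profit from the fine structure of the path.

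\begin{theorem}\label{th:laplace}
In an ergodic market, for every Borel probability measure $\nu$ on $\cG$,
\[
\lim_{T\to\infty}\frac1T\log V_T(\nu)=\sup_{G\in\supp\nu}\langle a_G,\Gamma^\PP\rangle\qquad\text{a.s.}
\]
\end{theorem}

\begin{proof}
The lower bound is Proposition \ref{prop:path}. For the upper bound put $R_T=1+K_T+\Lambda_T$, and note that $\tr[\mu]_T\le K_T$. By Lemma \ref{lem:basic}(iii) and the ergodic theorem, $R_T/T$ converges a.s.\ to a finite constant $r$. All stochastic integrals below have the form $\int\nabla f(\mu)\cdot dN$ with $f\in C^2(\bar\Delta)$. It\^o's formula provides versions of them which are linear and continuous in $f$, and we use these.

\emph{Step 1: a finite cover.} Fix $\delta\in(0,1)$. Choose a smooth $\chi:\Delta\to[0,1]$ with compact support such that
\[
D_T:=\int_0^T(1-\chi(\mu_t))\,dK_t\qquad\text{satisfies}\qquad \E D_1\le\delta^2 .
\]
Below, $C$ denotes constants depending only on $\chi$ and $d$. Let $\varepsilon\in(0,1)$, to be fixed later. By the relative compactness noted after \eqref{eq:harnack}, $\supp\nu$ is covered by finitely many sets
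\[
B=\{G\in\cG:|U-\tilde U|\le\varepsilon\text{ on }\supp\chi\},\qquad \tilde G=e^{\tilde U}\in\supp\nu .
\]
Fix such a set. For $G\in B$ put $\varphi=U-\tilde U$.

\emph{Step 2: concavity controls the gradient.} Let $\Theta=\frac12\varphi^2-\varepsilon(U+\tilde U)$. Since $U$ and $\tilde U$ are concave, on $\supp\chi$ we have
\[
D^2\Theta=\nabla\varphi\nabla\varphi^\top+(\varepsilon-\varphi)(-D^2U)+(\varepsilon+\varphi)(-D^2\tilde U)\ge\nabla\varphi\nabla\varphi^\top .
\]
This is the computation behind the usual reverse Poincar\'e inequality for differences of convex functions. On $\supp\chi$ we also have $|\Theta|+|\nabla\Theta|\le C\varepsilon$, by \eqref{eq:long} and \eqref{eq:harnack}. Thus $\Psi=\chi\Theta$ satisfies
\[
|\Psi|+|\nabla\Psi|\le C\varepsilon,\qquad \chi\nabla\varphi\nabla\varphi^\top\le D^2\Psi+C\varepsilon\,\mathrm{Id}.
\]
Integrate the last inequality against $d[\mu]$, and use It\^o's formula
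\[
\langle D^2\Psi,\Gamma_T\rangle=2\Psi(\mu_T)-2\Psi(\mu_0)-2\int_0^T\nabla\Psi\cdot dN-2\int_0^T\nabla\Psi^\top d[\mu]\,\lambda .
\]
The last integral is at most $C\varepsilon(K_T\Lambda_T)^{1/2}$ in absolute value. By \eqref{eq:long}, the part of $\|\nabla\varphi\|_T^2$ carrying the weight $1-\chi$ is at most $4D_T$. Hence
\begin{equation}\label{eq:cacc}
\|\nabla\varphi\|_T^2\le-2\int_0^T\nabla\Psi\cdot dN+C\varepsilon R_T+4D_T .
\end{equation}

\emph{Step 3: an exponential supermartingale.} We have $\|\lambda-\frac12\nabla(U+\tilde U)\|_T^2\le2R_T$. Therefore
\begin{align*}
\log\frac{V^G_T}{V_T^{\tilde G}}
&=\int_0^T\nabla\varphi\cdot dN+\int_0^T\nabla\varphi^\top d[\mu]\,\big(\lambda-\tfrac12\nabla(U+\tilde U)\big)\\
&\le\int_0^T\nabla\varphi\cdot dN+\delta^{-1}\|\nabla\varphi\|_T^2+\delta R_T .
\end{align*}
Put $\beta=1+\delta^{-1}$ and $Z^G=\int(\nabla\varphi-2\beta\nabla\Psi)\cdot dN$. Then
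\[
\tfrac12[Z^G]_T\le\|\nabla\varphi\|_T^2+C\beta^2\varepsilon^2R_T .
\]
Write $\delta^{-1}\|\nabla\varphi\|_T^2=\beta\|\nabla\varphi\|_T^2-\|\nabla\varphi\|_T^2$. Apply \eqref{eq:cacc} to the first term and the bound on $[Z^G]$ to the second. This gives
\[
\log\frac{V^G_T}{V_T^{\tilde G}}\le Z^G_T-\tfrac12[Z^G]_T+(\delta+C\beta\varepsilon+C\beta^2\varepsilon^2)R_T+4\beta D_T .
\]
Now fix $\varepsilon$ so small that the coefficient of $R_T$ is at most $2\delta$. The last two terms do not depend on $G$, so
\[
\int_BV_T^G\,\nu(dG)\le V_T^{\tilde G}\,e^{2\delta R_T+4\beta D_T}\int_Be^{Z^G_T-\frac12[Z^G]_T}\,\nu(dG).
\]

\emph{Step 4: conclusion.} The last integral has expectation at most one. By the Borel--Cantelli lemma, a.s.\ it is at most $n^2$ at all large integer times $T=n$. Sum over the finitely many sets $B$ and use $4\beta\delta^2\le8\delta$. We obtain
\[
\limsup_{n\to\infty}\frac1n\log V_n(\nu)\le\sup_{G\in\supp\nu}\langle a_G,\Gamma^\PP\rangle+2\delta r+8\delta\qquad\text{a.s.}
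\]
For $n-1\le T\le n$, \eqref{eq:master} and \eqref{eq:harnack} give $V_T^G\le V_n^G/\min_i\mu^i_n$ for every $G\in\cG$. By Lemma \ref{lem:basic}(iii) the bound extends to real times. Let $\delta\to0$ along a sequence.
\end{proof}

\subsection{Equal yields and convergence of the portfolios}

The next corollary is part (iv) of Theorem \ref{th:main}.

\begin{corollary}\label{cor:three}
Consider an ergodic market with $\Gamma^\PP=\Gamma$, and let $\nu$ have full support. Then a.s.
\[
\lim_{M\to\infty}\lim_{T\to\infty}\frac1T\log V_T^{*,M}=\lim_{T\to\infty}\frac1T\log V_T(\nu)=J(\Gamma),
\]
and this is the growth rate of the num\'eraire portfolio in a least favourable market. If $\Gamma$ is elliptic, then a.s.\ $G_T\to G^*$ locally uniformly, and $\nabla\log G_T(x)\to h^*(x)$ at every point where $G^*$ is differentiable.
\end{corollary}

\begin{proof}
By Lemma \ref{lem:basic}(i), $J(\Gamma)\le L^\PP<\infty$. The first assertion now follows from Proposition \ref{prop:path} and Theorems \ref{th:lf} and \ref{th:laplace}.

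Let $\Gamma$ be elliptic. For a compact set $Q\subset\Delta$ and $\eta>0$, consider the closed set $A=\{G\in\cG:\max_Q|G-G^*|\ge\eta\}$. By Theorem \ref{th:lf}(iii), $\sup_{G\in A}\langle a_G,\Gamma\rangle<J(\Gamma)$. If $\nu(A)>0$, apply Theorem \ref{th:laplace} to $\nu(\,\cdot\,|A)$. It shows that $\int_AV_T^G\,d\nu/V_T(\nu)$ a.s.\ decays exponentially. Since $d\min_i\mu_T^i\le G(\mu_T)\le d$, Lemma \ref{lem:basic}(iii) gives
\[
\frac{\int_Aw_T\,d\nu}{\int w_T\,d\nu}\le\frac1{\min_i\mu^i_T}\,\frac{\int_AV_T^G\,d\nu}{V_T(\nu)}\longrightarrow0 .
\]
By \eqref{eq:GT}, $\limsup_T\max_Q|G_T-G^*|\le\eta$. Using countably many pairs $(Q,\eta)$ gives locally uniform convergence. Convergence of the gradients follows from concavity.
\end{proof}

We can now say when the universal portfolio matches the num\'eraire portfolio of the market in which it actually trades.

\begin{corollary}\label{cor:own}
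In an ergodic market, the yield of the universal portfolio falls short of $L^\PP$ by
\[
\frac12\inf_{G\in\cG}\E\|\lambda-\nabla\log G(\mu)\|_1^2 .
\]
If this is zero, the num\'eraire portfolio is generated by a positive concave function. The converse holds whenever that function is differentiable $\tr\Gamma^\PP$-a.e., and in particular whenever $\Gamma^\PP$ is absolutely continuous.
\end{corollary}

\begin{proof}
The formula follows from Corollary \ref{cor:three} and Lemma \ref{lem:basic}(i). If the shortfall is zero, the market is least favourable for $\Gamma^\PP$ and Theorem \ref{th:lf}(ii) applies. For the converse, approximate the normalized generating function locally uniformly by $G_k\in\cG$. The gradients converge $\tr\Gamma^\PP$-a.e., and dominated convergence applies by \eqref{eq:long} and Lemma \ref{lem:basic}(iii).
\end{proof}

\section{Known volatility -- the long-only case}\label{sec:5}

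If the volatility is known exactly, concavity is no longer forced. We show that functional generation still suffices, even against all predictable long-only strategies.

We use the setting of \cite{KR,IL}. The covariance function $c$ has range $H$, and $p$ is a positive probability density on $\Delta$. Both have locally H\"older continuous second derivatives. Define $\ell:\Delta\to H$ by
\[
\cA^0f:=\frac1{2p}\dv(pc\nabla f)=\frac12\tr(cD^2f)+(c\ell)\cdot\nabla f .
\]
We assume that the diffusion with generator $\cA^0$ does not explode, and that $\int\ell^\top c\,\ell\,p\,dx<\infty$. Let $\Pi$ be the set of laws on $C([0,\infty),\Delta)$ under which:
\begin{itemize}
\item $\mu$ is a semimartingale with $d[\mu]_t=c(\mu_t)\,dt$;
\item $T^{-1}\int_0^Tf(\mu_t)\,dt\to\int fp\,dx$ a.s.\ whenever $\int f^+p\,dx<\infty$;
\item the laws of $\mu_t$, $t\ge0$, are tight in $\Delta$.
\end{itemize}
The growth rate of a wealth process is $g(V;\PP)=\sup\{y:\PP(T^{-1}\log V_T\ge y)\to1\}$.

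Itkin and Larsson \cite[Section 1]{IL} list four versions of the problem $\sup_V\inf_{\PP\in\Pi}g(V;\PP)$. The supremum is taken over (1) all long-only strategies, (2) those in feedback form, (3) the functionally generated ones, or (4) the concavely generated ones. They solve (4), and (2) for $d=2$. The next theorem gives the value of (1), (2) and (3) for all $d$, and an optimal strategy for (1).

Let $\mathcal C$ be the set of Borel maps $h$ with $h(x)\in C(x)$ a.e., and put
\[
F(h)=\int\Big(h^\top c\,\ell-\frac12h^\top c\,h\Big)p\,dx .
\]

\begin{theorem}\label{th:IL}
We have
\[
\sup_{\xi\text{ long-only}}\ \inf_{\PP\in\Pi}g(V^\xi;\PP)=\max\{F(\nabla U):U\text{ locally Lipschitz},\ \nabla U\in\mathcal C\}.
\]
The supremum is unchanged if we admit only long-only portfolios generated by smooth positive functions on $\Delta$. It is attained by a countable mixture of such portfolios.
\end{theorem}

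\begin{proof}
\emph{Upper bound.} Let $j\in C_c^\infty(\Delta;H)$ be divergence free, and put $\cA^j=\cA^0+p^{-1}j\cdot\nabla$. We use standard facts on elliptic diffusions from \cite[Chapter 4]{Pin}. The diffusion for $\cA^0$ is recurrent, being nonexplosive and symmetric with respect to a probability measure. The diffusion for $\cA^j$ is also recurrent, because the generators agree outside a compact set. The adjoint of $\cA^j$ annihilates $p$, so by recurrence $p$ is its invariant density. Started from $p$, this diffusion is an ergodic market $\PP^j\in\Pi$ with $\lambda=\lambda^j(\mu)$, where $\lambda^j=\ell+p^{-1}c^{-1}j$.

By \eqref{eq:long} and Lemma \ref{lem:basic}(iii) applied to $\PP^0$, every $h\in\mathcal C$ satisfies
\begin{equation}\label{eq:dom}
h^\top c\,h\le\sum_ic^{ii}/(x^i)^2\in L^1(p\,dx).
\end{equation}
So $\mathcal C$ is convex and weakly compact in $L^2(cp\,dx)$.

Let $\hat h(x)$ be the projection of $\lambda^j(x)$ onto $C(x)$ in the inner product $c(x)$. For $\xi\in C(x)$ we have $(\xi-\hat h)^\top c\,(\lambda^j-\hat h)\le0$. Hence $V^\xi/V^{\hat h}$ is a $\PP^j$-supermartingale for every long-only strategy, and
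\[
g(V^\xi;\PP^j)\le g(V^{\hat h};\PP^j)=\max_{h\in\mathcal C}\Big(F(h)+\int h\cdot j\,dx\Big).
\]
The expression in parentheses is concave and weakly upper semicontinuous in $h$, and affine in $j$. By the minimax theorem \cite{Fan}, the infimum over $j$ can be interchanged with the maximum over the compact set $\mathcal C$. The inner infimum is then $-\infty$ unless $h$ annihilates all divergence free test fields. In that case $h$ is a distributional gradient $\nabla U$ by de Rham's theorem, and $U$ is locally Lipschitz because $h$ is locally bounded. This proves ``$\le$'' and the existence of a maximizer $U$.

\emph{Lower bound.} We smooth $U$ in logarithmic coordinates, where the constraint does not depend on the state. For $y\in\R^d$ let $x(y)^i=e^{y^i}/\sum_ke^{y^k}$, and set
\[
\psi(y)=U(x(y))+\log\sum_ke^{y^k}.
\]
For a.e.\ $y$, $\nabla\psi(y)$ is the vector of portfolio weights of $\nabla U$ at $x(y)$, so it lies in $\bar\Delta$. Let $\psi_k$ be standard mollifications of $\psi$. Then $\nabla\psi_k\in\bar\Delta$, each $D^2\psi_k$ is bounded, and $\nabla\psi_k\to\nabla\psi$ a.e. Put $U_k(x)=\psi_k(\log x^1,\dots,\log x^d)$ and $G_k=e^{U_k}$. All the gradients $\nabla\psi$, $\nabla\psi_k$ are invariant under translations along $(1,\dots,1)$. Hence $\nabla U_k\in\mathcal C$ and $\nabla U_k\to\nabla U$ a.e. By \eqref{eq:dom}, $F(\nabla U_k)\to F(\nabla U)$.

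Moreover $|\tr(a_{G_k}c)|\le C_k\sum_ic^{ii}/(x^i)^2$, which is integrable. By the master formula and tightness, $g(V^{G_k};\PP)=\int\tr(a_{G_k}c)\,p\,dx$ for every $\PP\in\Pi$. Evaluating under $\PP^0$ shows that this common value is $F(\nabla U_k)$. The long-only mixture $\sum_{k\ge1}2^{-k}V^{G_k}$ thus has growth rate at least $\sup_kF(\nabla U_k)=F(\nabla U)$ under every $\PP\in\Pi$.
\end{proof}

\appendix
\section{Proof of Lemma \ref{lem:super}}

We use the superposition principle in the form of \cite[Theorem 2.5]{Tre}. Let $(\rho_t)_{t\le T}$ be a weakly continuous family of probability measures on $\R^d$ solving $\partial_t\rho_t=\cA^*\rho_t$ in distributions, with $\int_0^T\!\int(|c|+|b|)\,d\rho_t\,dt<\infty$. The principle states that the martingale problem for $\cA$ then has a solution on $C([0,T],\R^d)$ with marginals $\rho_t$.

\begin{proof}
Apply this with $\rho_t\equiv\rho$ and $T=2k$, and keep the paths constant after time $2k$. Let $\PP_k$ be the law of this process shifted by an independent uniform time in $[0,k]$. On $[0,k]$ it solves the martingale problem and has marginals $\rho$.

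Put $\phi=|b|+\tr c$. For $T\le k$ and $\delta,R>0$,
\[
\E_k\sup_{0\le s\le t\le T,\ t-s\le\delta}\int_s^t\phi(X_u)\,du\le\delta R+T\int_{\{\phi>R\}}\phi\,d\rho .
\]
So the drifts and the brackets are tight in the space of continuous paths. The coordinates of the martingale parts are time-changed Brownian motions, so they are tight as well. Hence $(\PP_k)$ has a weak limit point $\PP$, and its marginals are $\rho$. A shift by $s$ changes $\PP_k$ by at most $2s/k$ in total variation, so $\PP$ is stationary.

Let $f\in C_c^2(\R^d)$ and $s<t$. Let $Y$ be a continuous function of $(X_u)_{u\le s}$ with $|Y|\le1$. For $k\ge t$,
\[
\E_k\Big[Y\Big(f(X_t)-f(X_s)-\int_s^t\cA f(X_u)\,du\Big)\Big]=0 .
\]
Replacing $\cA f$ by a bounded continuous function $\theta$ changes this expectation by at most $(t-s)\|\cA f-\theta\|_{L^1(\rho)}$, both under $\PP_k$ and under $\PP$. Such functions are dense in $L^1(\rho)$, so the identity passes to the limit. Thus $\PP$ solves the martingale problem.
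\end{proof}

\begin{thebibliography}{99}

\bibitem{ACLP} A.~L. Allan, C.~Cuchiero, C.~Liu and D.~J. Pr\"omel. Model-free portfolio theory: a rough path approach. \emph{Math. Finance} 33 (2023), 709--765.

\bibitem{BH} E.~Bayraktar and Y.-J. Huang. Robust maximization of asymptotic growth under covariance uncertainty. \emph{Ann. Appl. Probab.} 23 (2013), 1817--1840.

\bibitem{BIMT} B.~Binkert, D.~Itkin, P.~Mangers Bastian and J.~Teichmann. Stochastic factors can matter: improving robust growth under ergodicity. arXiv:2512.24906.

\bibitem{C} T.~M. Cover. Universal portfolios. \emph{Math. Finance} 1 (1991), 1--29.

\bibitem{CSW} C.~Cuchiero, W.~Schachermayer and T.-K.~L. Wong. Cover's universal portfolio, stochastic portfolio theory, and the num\'eraire portfolio. \emph{Math. Finance} 29 (2019), 773--803. arXiv:1611.09631.

\bibitem{Ech} P.~Echeverr\'{\i}a. A criterion for invariant measures of Markov processes. \emph{Z. Wahrsch. Verw. Gebiete} 61 (1982), 1--16.

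\bibitem{Fan} K.~Fan. Minimax theorems. \emph{Proc. Nat. Acad. Sci. U.S.A.} 39 (1953), 42--47.

\bibitem{F} E.~R. Fernholz. \emph{Stochastic Portfolio Theory}. Springer, 2002.

\bibitem{FK} E.~R. Fernholz and I.~Karatzas. Stochastic portfolio theory: an overview. In \emph{Handbook of Numerical Analysis}, vol.~15. Elsevier, 2009.

\bibitem{Fig} A.~Figalli. Existence and uniqueness of martingale solutions for SDEs with rough or degenerate coefficients. \emph{J. Funct. Anal.} 254 (2008), 109--153.

\bibitem{Fo} H.~F\"ollmer. Calcul d'It\^o sans probabilit\'es. In \emph{S\'eminaire de Probabilit\'es XV}, Lecture Notes in Math. 850, 143--150. Springer, 1981.

\bibitem{IKLT} D.~Itkin, B.~Koch, M.~Larsson and J.~Teichmann. Ergodic robust maximization of asymptotic growth with stochastic factor processes. arXiv:2211.15628.

\bibitem{IL} D.~Itkin and M.~Larsson. Robust asymptotic growth in stochastic portfolio theory under long-only constraints. \emph{Math. Finance} 32 (2022), 114--171. arXiv:2009.08533.

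\bibitem{KR} C.~Kardaras and S.~Robertson. Ergodic robust maximization of asymptotic growth. \emph{Ann. Appl. Probab.} 31 (2021), 1787--1819. arXiv:1801.06425.

\bibitem{Lions} P.-L. Lions. Identification du c\^one dual des fonctions convexes et applications. \emph{C. R. Acad. Sci. Paris S\'er. I Math.} 326 (1998), 1385--1390.

\bibitem{Pin} R.~G. Pinsky. \emph{Positive Harmonic Functions and Diffusion}. Cambridge University Press, 1995.

\bibitem{SSV} A.~Schied, L.~Speiser and I.~Voloshchenko. Model-free portfolio theory and its functional master formula. \emph{SIAM J. Financial Math.} 9 (2018), 1074--1101.

\bibitem{Tre} D.~Trevisan. Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. \emph{Electron. J. Probab.} 21 (2016), no.~22.

\bibitem{W} T.-K.~L. Wong. Universal portfolios in stochastic portfolio theory. arXiv:1510.02808.

\bibitem{XC} J.~Xu and X.~Cui. Worst-case relative growth of functionally generated portfolios under restricted market-weight dynamics. arXiv:2610.41603.

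\end{thebibliography}

\end{document}
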